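\documentclass[envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\col}{\mathsf{col}}
\newcommand{\row}{\mathsf{row}}
\newcommand{\wild}{\mathsf{wild}}
\newcommand{\link}{\mathsf{link}}
\newcommand{\tile}{\mathsf{tile}}
\newcommand{\blank}{\mathsf{blank}}
\newcommand{\last}{\mathrm{end}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\ib}{{\bar\imath}}
\newcommand{\jb}{{\bar\jmath}}

\begin{document}
\title{Awareness Logic: Whether Unawareness Can Explain Two Agents' Beliefs Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An unaware agent reasons inside a restricted model of her situation. She may therefore hold false beliefs about actions and payoffs although her information is correct. We ask which systems of interactive beliefs arise in this way in the unawareness frames of Heifetz, Meier \& Schipper or, equivalently, in partitional Kripke lattices. For one agent, all KD45 systems do. For two agents, with no bound on the lattice, we show that it is undecidable whether the belief hierarchies of a given finite KD45 frame are reproduced by some unawareness frame. The basic modal logic of two-agent unawareness frames, with letters ranging over arbitrary sets of states, is recursively enumerable, undecidable, and not axiomatizable by formulas of bounded depth. Lastly, it is undecidable whether a given action profile of a finite two-player game can be played by rational players who share a prior on a countable set of worlds, but may be unaware of payoff-irrelevant atoms.
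\end{abstract}

\section{Introduction}

Since Fagin and Halpern \cite{FH}, models of awareness have been meant to capture a limitation that differs both from lacking information and from being mistaken. Heifetz, Meier and Schipper (HMS) represent it without syntax, by a lattice of state-spaces of varying expressiveness \cite{HMS06}. Belardinelli and Rendsvig \cite{BR} recast the HMS model as a \emph{Kripke lattice}, in which a partition carries an agent's uncertainty and a separate map down the lattice carries her unawareness.

These approaches have been compared in detail with respect to \emph{events}, that is, propositions which keep their truth value down the lattice for as long as they can be expressed. For events, the models have the same logic of explicit knowledge, given by a few axiom schemes and rules \cite{HR08,HMS08,BR}. Belardinelli and Schipper \cite{BS} extend the comparison to implicit knowledge. About events, an unaware agent is never wrong.

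Applications, however, turn on propositions that are not events. That a firm is worth its price may be true in a state that mentions an innovation, and false in the projection that omits it. That a player takes some action depends likewise on the space in which she is described. About such propositions, an unaware agent can be wrong, and an observer sees false beliefs. Accordingly, forgetting the lattice \emph{flattens} an unawareness structure into an ordinary structure for belief. HMS introduce this operation for probabilistic beliefs, and note that not every type space is the flattening of a non-trivial unawareness structure \cite{HMS13}. This raises a basic question about the content of the theory: \emph{which patterns of false belief can unawareness explain?}

We study the question for qualitative beliefs. The observer is given a finite KD45 frame. She may posit any unawareness frame whatever, as long as it reproduces the given belief hierarchies. With one agent, she always succeeds. With two, she does not: unawareness never leads $a$ to believe that $b$ believes $p$ while $b$ believes that $a$ believes $\neg p$. One might hope that a short list of such laws tells the whole story. We prove three results for two agents that rule this out.

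First, it is undecidable whether a finite belief frame can be explained by unawareness (Theorem~\ref{thm:main}). The problem is $\Pi^0_1$-complete, and it is $\Sigma^0_1$-complete if the explanation must be finite. Hence no effectively checkable list of conditions characterizes the explicable frames, and the number of awareness levels needed has no computable bound.

Second, the laws that unawareness imposes on belief form a recursively enumerable but undecidable modal logic (Theorem~\ref{thm:logic}). New laws appear at arbitrarily high orders of belief (Theorem~\ref{thm:depth}). The language has belief operators only, and its letters range over arbitrary sets of states.

Third, the phenomenon shows in behavior. Let a finite game be commonly known, and let the players be rational. With a common prior and full awareness, they play a correlated equilibrium \cite{Aumann}. With unconstrained beliefs, they play rationalizable actions \cite{BD}. Both predictions can be computed by linear programming. With a common prior and unawareness of payoff-irrelevant atoms, it is undecidable whether a given action profile can be played (Theorem~\ref{thm:game}).

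All three results come from the separation of uncertainty and unawareness made in \cite{BR}. Once awareness maps are isolated, one sees that they \emph{commute}: the vocabulary at the end of a chain ``$a$ thinks that $b$ thinks that\dots'' depends on the set of perspectives passed through, and not on their order. Distant branches of a belief hierarchy are thereby forced to agree. The frames that we build are of a very simple kind, with independent types and at most one atom overlooked by each agent.

Undecidability is known for awareness logics with propositional quantifiers \cite{HR09}. To our knowledge, the questions above have not been settled before. In form, our first two results are closest to the undecidability of representability for finite relation algebras \cite{HH} and its consequences for three-dimensional product logics \cite{HHK}. From that line of work we take the idea of checking a tiling on triples of points, but our reductions are direct. The third result contrasts with two earlier ones. Errors of information processing have the same effect in games as differing priors \cite{BDG}, and every rationalizable profile is an equilibrium outcome of a suitable game with awareness in the sense of R\^ego and Halpern \cite{RH}, where players may perceive different games.

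Section~\ref{sec:models} recalls the models, and Section~\ref{sec:explain} defines explanation. Section~\ref{sec:moving} shows that HMS frames and Kripke lattices explain the same beliefs, and derives upper bounds. Section~\ref{sec:colorings} turns explanations into colorings of finite sets. Sections~\ref{sec:main}, \ref{sec:logic} and \ref{sec:games} prove the three results, and Section~\ref{sec:end} concludes.

\smallskip
Unless stated otherwise, the set of agents is $Ag=\{a,b\}$, and $\ib$ is the agent other than $i$.

\section{The HMS Model and Kripke Lattices}\label{sec:models}

\subsection{Unawareness Frames}

\begin{definition}[\cite{HMS06}]
An \textbf{unawareness frame} $\mathsf F$ consists of a complete lattice $(\mathcal S,\preceq)$ of disjoint, non-empty \textbf{state-spaces} with union $\Omega$, surjective \textbf{projections} $r^{S'}_S\colon S'\to S$ for $S\preceq S'$, and a \textbf{possibility correspondence} $\Pi_i\colon\Omega\to2^\Omega$ for each agent $i$. Projections compose, and $r^S_S$ is the identity.

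Write $S(x)$ for the space containing $x$, and $x_S$ and $Y_S$ for the projections to $S$ of a state $x$ and a set $Y$. For $Y\subseteq S$, let $Y^\uparrow=\{x\colon S\preceq S(x),\ x_S\in Y\}$. Each $\Pi_i$ satisfies
\begin{description}
\item[Conf] $\Pi_i(x)\subseteq S$ for some $S\preceq S(x)$.
\item[Gref] $x\in\Pi_i(x)^\uparrow$.
\item[Stat] If $y\in\Pi_i(x)$, then $\Pi_i(y)=\Pi_i(x)$.
\item[PPI] If $S\preceq S(x)$, then $\Pi_i(x)^\uparrow\subseteq\Pi_i(x_S)^\uparrow$.
\item[PPK] If $\Pi_i(x)\subseteq S'$ and $S\preceq S'$, then $\Pi_i(x)_S=\Pi_i(x_S)$.
\end{description}
\end{definition}

By Gref, $\Pi_i(x)$ is non-empty. We write $S_i(x)$ for the space containing it, which is $i$'s awareness level at $x$. The next lemma is the syntax-free form of the No Surprises property of \cite{BR}. A special case appears in \cite{BS}.

\begin{lemma}\label{lem:ns}
Let $S\preceq S(x)$ and $M=S\wedge S_i(x)$. Then $\Pi_i(x_S)=\Pi_i(x)_M$, and this set contains $x_M$.
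\end{lemma}
\begin{proof}
By PPK, $\Pi_i(x_M)=\Pi_i(x)_M\subseteq M$. Let $M'=S_i(x_S)$. Conf gives $M'\preceq S$. PPI gives $\Pi_i(x)\subseteq\Pi_i(x_S)^\uparrow$, so $M'\preceq S_i(x)$. Hence $M'\preceq M$. PPI also gives $\Pi_i(x_S)\subseteq\Pi_i(x_M)^\uparrow$, so $M\preceq M'$. Thus $M'=M$, and PPK at $x_S$ yields $\Pi_i(x_S)=\Pi_i(x_M)$. By Gref, this set contains $x_M$. \qed
\end{proof}

\subsection{Kripke Lattice Frames}

\begin{definition}[\cite{BR}]
A \textbf{Kripke lattice frame} is a tuple $\mathsf K=(W,R,At,\alpha)$, where $W$ is a non-empty set of worlds, each $R_i$ is an equivalence relation on $W$, $At$ is a set of atoms, and each $\alpha_i\colon W\to2^{At}$ is constant on the cells $R_i(w)$. Its states are the pairs $w_X$ with $w\in W$ and $X\subseteq At$, and
\[
\Pi_i(w_X)=\{v_{X\cap\alpha_i(w)}\colon v\in R_i(w)\}.
\]
\end{definition}

These are the partitional models of \cite{BR} without their valuations, the awareness maps being $w_X\mapsto w_{X\cap\alpha_i(w)}$. With the spaces $W\times\{X\}$ ordered by inclusion and the projections $w_X\mapsto w_Y$, the five HMS properties are immediate (cf.\ also \cite[Thm.~3.2]{HR08}). We thus regard Kripke lattice frames as unawareness frames. Our constructions use the following special case.

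\begin{definition}
A Kripke lattice frame is \textbf{simple} if $W=T_a\times T_b$ for disjoint sets of \textbf{types} $T_a,T_b$ with $At\subseteq T_a\cup T_b$, where $R_i$ relates the worlds in which $i$ has the same type, and $\alpha_i(w)=At\setminus\{u\}$ when $i$ has type $u$ in $w$. Types outside $At$ are \textbf{attentive}.
\end{definition}

So each agent overlooks at most one atom, and has no information about the other's type. In a simple frame, write $(u,v;J)$ for the state $(u,v)_{At\setminus J}$. Let $J+u=J\cup\{u\}$, except that $J+u=J$ if $u$ is attentive. Then
\begin{equation}\label{eq:simple}
\Pi_a(u,v;J)=\{(u,v';J+u)\colon v'\in T_b\},
\end{equation}
and symmetrically for $b$.

\section{Explaining Beliefs by Unawareness}\label{sec:explain}

\begin{definition}
A \textbf{belief frame} (or KD45 frame) is a pair $\mathsf B=(Q,P)$, where each $P_i$ maps the states in $Q$ to non-empty subsets of $Q$, and $t\in P_i(s)$ implies $P_i(t)=P_i(s)$. An \textbf{$i$-step} leads from $s$ to a member of $P_i(s)$.
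\end{definition}

The \textbf{flattening} $(\Omega,\Pi)$ of an unawareness frame is a belief frame. Notions defined for belief frames apply to unawareness frames through their flattenings.

\begin{definition}
A pointed belief frame $((Q',P'),s')$ \textbf{explains} $((Q,P),s)$ if there is a map $h\colon Q'\to Q$ with $h(s')=s$ such that
\begin{equation}\label{eq:morph}
h(P'_i(x))=P_i(h(x))\quad\text{for all }i\in Ag
\end{equation}
at every $x$ reachable from $s'$. It explains it \textbf{to depth $n$} if \eqref{eq:morph} is only required at those $x$ reachable in fewer than $n$ steps. A pointed belief frame is \textbf{explicable} if some pointed unawareness frame explains it.
\end{definition}

Thus $h$ is a bounded morphism on the reachable part, and explanations compose. Think of $h(x)$ as what the observer can see at $x$, such as actions, prices and reported beliefs. The lattice is her hypothesis about why the agents believe what they do.

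\begin{definition}
With $i\in Ag$ and $p$ from a countably infinite set of \textbf{letters}, define formulas by
\[
\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid B_i\varphi .
\]
A valuation on a belief frame assigns an arbitrary set of states to each letter. The connectives are classical, and $B_i\varphi$ holds at $s$ iff $\varphi$ holds throughout $P_i(s)$. For a class $\boldsymbol C$ of frames, $\Log(\boldsymbol C)$ is the set of formulas true at all their states under all valuations. Let $\Lambda_U$ be the logic of all unawareness frames.
\end{definition}

\begin{remark}
Letters are not atoms. An atom denotes an event, whereas a letter may change its truth value under projection, as ``$b$ sells'' does. So $\Lambda_U$ differs from the logic of events axiomatized in \cite{HR08,HMS08}, and our results do not conflict with those axiomatizations.
\end{remark}

Explanation is linked to the language by the usual characteristic formulas (cf.\ \cite{BRV}). For a finite belief frame $(Q,P)$, take a letter $p_t$ for each $t\in Q$. Put $\delta^0_s=p_s\wedge\bigwedge_{t\ne s}\neg p_t$ and
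\[
\delta^{n+1}_s=\delta^0_s\wedge\bigwedge_{i\in Ag}\Big(B_i\bigvee_{t\in P_i(s)}\delta^n_t\ \wedge\bigwedge_{t\in P_i(s)}\neg B_i\neg\delta^n_t\Big).
\]

\begin{lemma}\label{lem:char}
If $(\mathsf B',s')$ explains $(\mathsf B,s)$ to depth $n$, then every formula of modal depth at most $n$ that is satisfiable at $s$ is satisfiable at $s'$. For finite $\mathsf B$, $(\mathsf B',s')$ explains $(\mathsf B,s)$ to depth $n$ iff $\delta^n_s$ is satisfiable at $s'$.
\end{lemma}
\begin{proof}
Pull a valuation back along $h$. By induction on formulas, if $x$ is reachable in $k\le n$ steps, then $x$ and $h(x)$ agree on the formulas of depth at most $n-k$. This proves the first claim. It also gives one direction of the second, as $\delta^n_s$ holds at $s$ when each $p_t$ denotes $\{t\}$.

Conversely, let $\delta^n_s$ hold at $s'$. Each $x$ reachable in $k\le n$ steps satisfies $\delta^{n-k}_t$ for some $t$, and the letters true at $x$ determine $t$. Put $h(x)=t$, and define $h$ arbitrarily elsewhere. For $k<n$, the modal conjuncts of $\delta^{n-k}_t$ give \eqref{eq:morph}. \qed
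\end{proof}

The same argument shows that $s'$ explains a finite $(\mathsf B,s)$ iff one valuation makes all the $\delta^n_s$ true at $s'$. To explain is therefore just to reproduce the belief hierarchies.

\begin{remark}\label{rem:one}
With a single agent, every $((Q,P),s)$ is explicable. Let $W=P_a(s)$ be one cell, let $At=\{q\}$, let $\alpha_a$ be constantly empty, and put $h(w_{\{q\}})=s$ and $h(w_\emptyset)=w$.
\end{remark}

\begin{remark}\label{rem:diamond}
With two agents, let $M=S_a(x)\wedge S_b(x)$. By Lemma~\ref{lem:ns}, there are steps
\[
x\xrightarrow{\,a\,}x_{S_a(x)}\xrightarrow{\,b\,}x_M\qquad\text{and}\qquad x\xrightarrow{\,b\,}x_{S_b(x)}\xrightarrow{\,a\,}x_M .
\]
So $\Lambda_U$ contains $B_aB_bp\to\neg B_bB_a\neg p$. This formula fails on the belief frame with $P_a(s)=\{t\}$ and $P_b(s)=\{t'\}$, where $t$ and $t'$ see only themselves.
\end{remark}

\section{Moving between HMS Frames and Kripke Lattices}\label{sec:moving}

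The equivalence of HMS models and Kripke lattices extends from events to arbitrary sets of states. The proof is an unravelling.

\begin{proposition}\label{prop:unravel}
Every pointed unawareness frame $(\mathsf F,\omega)$ is explained by a pointed Kripke lattice frame.
\end{proposition}
\begin{proof}
Let $W$ be the set of finite paths from $\omega$ whose steps are labeled by agents, with no two consecutive steps having the same label. Let $\last(w)$ be the last state of $w$. For each $w$ that does not end with an $i$-step, form an $R_i$-cell from $w$ and its extensions by one $i$-step. These cells partition $W$. By Stat, $\Pi_i(\last(w))$ is constant on each of them. Let $At=\mathcal S$ and $\alpha_i(w)=At\setminus\{S_i(\last(w))\}$. With $S_X=\bigwedge(At\setminus X)$, put
\[
h(w_X)=\last(w)_{S_X\wedge S(\last(w))}.
\]
For the path $w$ of length zero, $h(w_{At})=\omega$.

Fix $w_X$ and $i$, and let $Y=\Pi_i(\last(w))$ and $M=S_X\wedge S_i(\last(w))$. By Lemma~\ref{lem:ns} and Conf, $\Pi_i(h(w_X))=Y_M$. Moreover $S_{X\cap\alpha_i(w)}=M$, and $M\preceq S(\last(v))$ for all $v\in R_i(w)$. So $h(\Pi_i(w_X))=\{\last(v)_M\colon v\in R_i(w)\}$. The extensions in the cell contribute exactly $Y_M$. The shortest path in the cell contributes a member of $Y_M$, by Gref. Hence \eqref{eq:morph} holds. \qed
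\end{proof}

\begin{remark}
The $L$-transform of \cite{BR} cannot be used here. It relates top states $w,v$ when $v\in\Pi_i(w)^\uparrow$, and contrary to what is stated there, this relation need not be symmetric. Take the spaces $\{s\}\prec\{t,t'\}$, with $\Pi_i(t)=\{t\}$ and $\Pi_i(t')=\Pi_i(s)=\{s\}$. Then $t'$ is related to $t$, but not conversely.
\end{remark}

\begin{proposition}\label{prop:upper}
The logic $\Lambda_U$ is recursively enumerable, and so is the set of finite pointed belief frames that are not explicable.
\end{proposition}
\begin{proof}
Consider two-sorted structures $(W,R,L,\wedge,\lambda)$ in which the $R_i$ are equivalence relations on $W$, $(L,\wedge)$ is a semilattice, and $\lambda_i\colon W\to L$ is constant on $R_i$-cells. They form a finitely axiomatized first-order class. Each gives a belief frame on $W\times L$ by $P_i(w,l)=R_i(w)\times\{l\wedge\lambda_i(w)\}$.

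Every Kripke lattice frame is of this form. Conversely, given such a structure, let $At=L$ and $\alpha_i(w)=L\setminus\{\lambda_i(w)\}$. Then $w_{At}$ explains $(w,l)$: only cofinite $X$ are reachable, and for these we map $v_X$ to $(v,\bigwedge(\{l\}\cup(L\setminus X)))$.

By Proposition~\ref{prop:unravel} and Lemma~\ref{lem:char}, these structures thus have the logic $\Lambda_U$ and explain exactly the explicable frames. Add a predicate on $W\times L$ for each letter, respectively for each fiber of $h$ on the reachable part. Then satisfiability of a formula and explicability of a finite frame each become the satisfiability of a computable first-order sentence. The claim follows from G\"odel's completeness theorem. \qed
\end{proof}

\section{Moving between Explanations and Colorings}\label{sec:colorings}

We now single out belief frames for which an explanation amounts to a coloring of finite sets.

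\begin{definition}
A \textbf{scheme} is a tuple $\mathsf G=(C,E_a,E_b,o)$ with a finite set $C$ of \textbf{colors}, maps $E_i\colon C\to2^C$ and $o\in C$, such that $c\in E_i(c)$ for all $c$ and $i$, and
\begin{description}
\item[Anti] If $d\in E_b(c)$ and $c\in E_a(d)$, then $c=d$.
\item[Root] $E_a(o)\cap E_b(o)=\{o\}$.
\end{description}
The belief frame $\mathsf B(\mathsf G)$ has the states $C\times C$, with
\[
P_a(c,d)=\{c\}\times E_b(c)\qquad\text{and}\qquad P_b(c,d)=E_a(d)\times\{d\}.
\]
\end{definition}

In $\mathsf B(\mathsf G)$, each agent has a color. If it is $c$, then she considers possible exactly the colors in $E_j(c)$ for the other agent $j$. We call the members of $E_a(c)\cup E_b(c)$ the \emph{successors} of $c$.

\begin{definition}
A \textbf{coloring} for $\mathsf G$ consists of disjoint sets $U_a,U_b$ and a map $f$ from the finite subsets of $U=U_a\cup U_b$ to $C$. It is \textbf{exact at} $J$ if, for both $i$,
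\[
\{f(J)\}\cup\{f(J+u)\colon u\in U_i\}=E_i(f(J)).
\]
It is \textbf{$n$-exact} if it is exact at all $J$ with $|J|\le n$, and \textbf{exact} if it is exact at all $J$.
\end{definition}

We write $f(u,v)$ for $f(\{u,v\})$, and so on.

\subsection{From Colorings to Explanations}

\begin{proposition}\label{prop:build}
Let $f$ be an exact (resp.\ $n$-exact) coloring, let $d=f(\emptyset)$, and let $c\in E_a(d)$. Then a simple frame with atoms $U$ explains $(\mathsf B(\mathsf G),(c,d))$ (resp.\ to depth $n$). The frame is finite if $U$ is.
\end{proposition}
\begin{proof}
Let $T_i$ consist of $U_i$ and one attentive type. For finite $J$, put
\[
h(u,v;J)=(f(J+u),f(J+v)).
\]
By exactness at $\emptyset$, some state $(u,v;\emptyset)$ with $v$ attentive is mapped to $(c,d)$. By \eqref{eq:simple}, $h$ maps $\Pi_a(u,v;J)$ onto $\{f(J+u)\}\times\{f(J+u+v')\colon v'\in T_b\}$. This is $P_a(h(u,v;J))$ if $f$ is exact at $J+u$. The case of $b$ is symmetric. Finally, a state reached in fewer than $n$ steps has $|J|<n$, so only exactness at sets of size at most $n$ is needed there. \qed
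\end{proof}

\subsection{From Explanations to Colorings}

The converse holds for arbitrary unawareness frames. The elements of $U$ will be the awareness levels that the agents ascribe to each other.

\begin{proposition}\label{prop:extract}
Let a pointed unawareness frame $(\mathsf F,\omega)$ explain $(\mathsf B(\mathsf G),(o,o))$ to depth $3n+6$. Then there is an $n$-exact coloring with $f(\emptyset)=o$ and $|U_a|,|U_b|\le|\mathcal S|$.
\end{proposition}
\begin{proof}
Let $h$ be the explaining map. Call $x$ \emph{veridical} if $x\in\Pi_a(x)\cap\Pi_b(x)$. By Stat, a state that is the target of both an $a$-step and a $b$-step is veridical. At states within $3n+5$ steps of $\omega$, the inclusions
\begin{equation}\label{eq:incl}
h(\Pi_i(x))\subseteq P_i(h(x))
\end{equation}
have two consequences. An $a$-step preserves the first coordinate of $h$, and a $b$-step the second. And at a veridical state, the two coordinates are equal, by Anti.

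Let $M=S_a(\omega)\wedge S_b(\omega)$ and $z=\omega_M$. By Remark~\ref{rem:diamond}, $z$ is veridical. The first path in that remark puts the second coordinate of $h(z)$ in $E_b(o)$, and the other path puts the first coordinate in $E_a(o)$. By Root, $h(z)=(o,o)$. As $z$ is veridical, $\Pi_a(z)$ and $\Pi_b(z)$ lie in $M$. Put
\[
U_i=\{(i,S_i(y))\colon y\in\Pi_\ib(z)\}.
\]
For finite $J\subseteq U$ and $y\in M$, let $y_J$ be the projection of $y$ to the meet of $M$ and the spaces occurring in $J$. By Lemma~\ref{lem:ns}, $\Pi_i(z_J)=\{y_J\colon y\in\Pi_i(z)\}$. In particular, $z_J$ is veridical. Let $f(J)$ be the first coordinate of $h(z_J)$.

Take $y\in\Pi_a(z)$, and let $u=(b,S_b(y))$. There are steps
\[
z_J\xrightarrow{\,a\,}y_J\xrightarrow{\,b\,}y_{J+u}\xrightarrow{\,a\,}z_{J+u}.
\]
The second is given by Lemma~\ref{lem:ns}. The third exists by Stat, since $\Pi_a(z_{J+u})$ contains both $y_{J+u}$ and $z_{J+u}$. This also shows that $y_{J+u}$ is veridical. There are symmetric paths for $u\in U_a$, so each $z_J$ is within $3|J|+2$ steps of $\omega$.

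Let $|J|\le n$. Then the displayed path lies within $3n+5$ steps of $\omega$. Both coordinates of $h(y_{J+u})$ thus equal $f(J+u)$, and so
\begin{equation}\label{eq:key}
h(y_J)=(f(J),f(J+u)).
\end{equation}
By \eqref{eq:morph} at $z_J$, these values fill $\{f(J)\}\times E_b(f(J))$ as $y$ ranges over $\Pi_a(z)$. Together with the symmetric argument, this shows that $f$ is exact at $J$. \qed
\end{proof}

\begin{remark}\label{rem:incl}
Up to and including \eqref{eq:key}, the proof uses only the inclusions \eqref{eq:incl}. We rely on this in Section~\ref{sec:games}.
\end{remark}

\section{The Undecidability of Explanation}\label{sec:main}

A \textbf{domino system} $\mathcal D=(D,H,V)$ is a finite non-empty set $D$ with relations $H,V\subseteq D^2$. A \textbf{tiling} is a map $\tau\colon\mathbb Z^2\to D$ with $(\tau(m,n),\tau(m+1,n))\in H$ and $(\tau(m,n),\tau(m,n+1))\in V$ for all $m,n$. It is \textbf{periodic} if it is periodic in each coordinate. By compactness, a tiling exists as soon as the quadrant $\mathbb N^2$ can be tiled.

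\begin{theorem}[\cite{Berger,GK}; see also \cite{BGG,Jeandel}]\label{thm:domino}
The set of domino systems with no tiling and the set of those with a periodic tiling are both $\Sigma^0_1$-complete, and no decidable set separates them.
\end{theorem}

We encode $\mathcal D$ by a scheme in which single elements are columns or rows, pairs carry tiles, and triples check adjacency.

\begin{definition}
The colors of $\mathsf G(\mathcal D)$ have the following ranks and \textbf{parents}, where $i,j\in Ag$, $k\in\{\col,\row\}$ and $d\in D$.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{c@{\qquad}l@{\qquad}l}
\hline
Rank & Color & Parents\\
\hline
$0$ & $o$ & none\\
$1$ & $\col_i,\ \row_i,\ \wild_i$ & $o$\\
$2$ & $\link(k,i)$ & $k_a,\ k_b$\\
$2$ & $\tile(i,j,d)$ & $\col_i,\ \row_j,\ \wild_a,\ \wild_b$\\
$2$ & $\blank(k)$ & $k_a,\ k_b,\ \wild_a,\ \wild_b$\\
$3$ & each admissible set $e$ & the members of $e$\\
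$4$ & $\bot$ & all colors of rank $3$\\
\hline
\end{tabular}
\end{center}
A set of rank $2$ colors is \textbf{admissible} if it contains both blanks and includes no \textbf{clash}. The clashes are the sets
\begin{align*}
&\{\link(\col,i),\ \tile(i,j,d),\ \tile(\ib,j,d')\}&&\text{with }(d,d')\notin H,\\
&\{\link(\row,j),\ \tile(i,j,d),\ \tile(i,\jb,d')\}&&\text{with }(d,d')\notin V.
\end{align*}
The set $E_i(c)$ consists of $c$ and its children, with two exceptions: $E_i(o)=\{o,\col_i,\row_i,\wild_i\}$, and $E_i(k_i)$ omits the links.
\end{definition}

This is a scheme: Root is immediate, and Anti holds as children have higher rank. The two exceptions ensure that a column is linked to a column of the other agent, which orients the grid. Wild elements will supply the colors that exactness demands but that a given tiling may fail to display.

\begin{lemma}\label{lem:totiling}
If $\mathsf G(\mathcal D)$ has a $2$-exact coloring with $f(\emptyset)=o$, then $\mathcal D$ has a tiling. If moreover $U$ is finite, then $\mathcal D$ has a periodic tiling with periods at most $|U|$.
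\end{lemma}
\begin{proof}
Call $u$ a column if $f(u)=\col_i$ for some $i$, and define rows likewise. By exactness at $\emptyset$, columns and rows exist, and $f(u)=k_i$ implies $u\in U_i$.

Let $f(u)=k_i$. By exactness at $\{u\}$, we may fix $u'\in U_\ib$ with $f(u,u')=\link(k,i)$. This link is a successor of $f(u')$, and $f(u')\in E_\ib(o)$. The only possibility is $f(u')=k_\ib$. So $u\mapsto u'$ maps columns to columns and rows to rows.

Let $u\in U_i$ be a column and $v\in U_j$ a row. Then $f(u,v)$ is a successor of both $\col_i$ and $\row_j$. Hence it is $\tile(i,j,d)$ for some $d$, which we call $d(u,v)$. Next, $f(u,u',v)$ is a common successor of the three distinct colors
\[
\link(\col,i),\qquad\tile(i,j,d(u,v)),\qquad\tile(\ib,j,d(u',v)).
\]
So it is an admissible set containing them, and $(d(u,v),d(u',v))\in H$. In the same way, $(d(u,v),d(u,v'))\in V$. Iterating $u\mapsto u'$ and $v\mapsto v'$ thus tiles $\mathbb N^2$. If $U$ is finite, start from a column and a row that lie on cycles of this map. \qed
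\end{proof}

\begin{lemma}\label{lem:fromtiling}
If $\mathcal D$ has a tiling, then $\mathsf G(\mathcal D)$ has an exact coloring with $f(\emptyset)=o$. If the tiling is periodic, then $U$ can be taken finite.
\end{lemma}
\begin{proof}
View the tiling as a map $\tau\colon I^2\to D$. In general, $I=\mathbb Z$ and $N=\aleph_0$. In the periodic case, $I$ is a cyclic group of even order at least $4$, and $N$ is a large integer. Let $s(n)=a$ for even $n\in I$ and $s(n)=b$ for odd $n$. Call tiles and blanks \emph{plain} colors.

The set $U_i$ consists of the \emph{real} elements $(k,n)$, with $k\in\{\col,\row\}$ and $s(n)=i$, and of $N$ \emph{wild} elements with label $c$ for each plain color $c$. Put $f(\emptyset)=o$. A real element $(k,n)$ gets $k_{s(n)}$, and a wild element of $U_i$ gets $\wild_i$. Pairs are colored as follows.
\begin{itemize}
\item The pair $(k,n),(k,n+1)$ gets $\link(k,s(n))$. Other pairs of real elements of the same kind $k$ get $\blank(k)$.
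\item The pair $(\col,m),(\row,n)$ gets $\tile(s(m),s(n),\tau(m,n))$.
\item The pair of $(k,n)$ and a wild element with label $c$ gets $c$ if $k_{s(n)}$ is a parent of $c$, and $\blank(k)$ otherwise.
\item A pair of wild elements gets a uniformly random plain color.
\end{itemize}
The three pairs in a triple never form a clash. Indeed, a clash requires two elements $(k,n),(k,n+1)$ and a third that forms two different tiles with them. A wild element forms at most one tile with real elements, namely its label. So the third element is real, and then there is no clash because $\tau$ is a tiling.

We may therefore color each triple by a uniformly random admissible set that contains the colors of its three pairs. All random choices use independent randomness. Sets of four or more elements get $\bot$.

By construction, $f(J+u)\in E_i(f(J))$ for all $J$ and $u\in U_i$. It remains to see that every member of $E_i(f(J))$ other than $f(J)$ is attained. This is clear for $J=\emptyset$ and for $|J|\ge3$. For $J=\{(k,n)\}$, the two links are attained by $(k,n\pm1)$, and each plain child by a wild element with that label. Two families of requirements remain. Let $\varepsilon=1/|C|$.

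$i)$ For a wild $w$, an agent $i$ and a plain $c$, some $w'\in U_i$ must have $f(w,w')=c$. Each wild $w'\in U_i\setminus\{w\}$ succeeds with probability at least $\varepsilon$, independently.

$ii)$ For a pair $\{u,v\}$, an agent $i$ and an admissible $e$ containing $f(u,v)$, some $w\in U_i$ must have $f(u,v,w)=e$. Condition on $f(u,v)$, and consider the wild $w\in U_i\setminus\{u,v\}$ with label $\blank(\col)$. With probability at least $\varepsilon^2$, both $f(u,w)$ and $f(v,w)$ are blanks. In that case $e$ contains the colors of all three pairs, and is chosen with probability at least $\varepsilon$. These trials are independent for distinct $w$.

If $N=\aleph_0$, there are countably many requirements, and each fails with probability $0$. If $N$ is finite, there are $O(N^2)$ requirements, and each fails with probability at most $(1-\varepsilon^3)^{N-2}$. In either case, some outcome meets them all. \qed
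\end{proof}

Write $\mathsf B_{\mathcal D}$ for the finite pointed belief frame $(\mathsf B(\mathsf G(\mathcal D)),(o,o))$. It is computable from $\mathcal D$. The two lemmas and Propositions~\ref{prop:build} and \ref{prop:extract} combine as follows.

\begin{proposition}\label{prop:reduction}
If $\mathcal D$ has a tiling, then a simple frame explains $\mathsf B_{\mathcal D}$. If the tiling is periodic, then a finite simple frame does.

Conversely, if an unawareness frame explains $\mathsf B_{\mathcal D}$ to depth $12$, then $\mathcal D$ has a tiling. If the frame has a finite number $N$ of state-spaces, then $\mathcal D$ has a periodic tiling with periods at most $2N$.
\end{proposition}

Call a class of unawareness frames \textbf{rich} if it contains all finite simple frames.

\begin{theorem}\label{thm:main}
For finite pointed belief frames with two agents:
\begin{enumerate}
\item Being explicable is $\Pi^0_1$-complete.
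\item Being explained by a finite unawareness frame is $\Sigma^0_1$-complete.
\item For every rich class $\boldsymbol C$, being explained by a member of $\boldsymbol C$ is undecidable.
\item Some are explicable, but only with infinitely many state-spaces. Among those for which finitely many suffice, the least number needed has no computable upper bound.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:reduction}, $\mathsf B_{\mathcal D}$ is explicable iff $\mathcal D$ has a tiling, and is explained by a finite frame iff $\mathcal D$ has a periodic tiling. Theorem~\ref{thm:domino} gives hardness in 1 and 2. Membership follows from Proposition~\ref{prop:upper} for 1, and by enumerating the finite frames for 2.

For 3, the set of $\mathcal D$ such that a member of $\boldsymbol C$ explains $\mathsf B_{\mathcal D}$ separates the two sets of Theorem~\ref{thm:domino}.

For 4, take a system that has tilings but no periodic ones \cite{Berger}. Finally, a computable bound would bound the periods in Proposition~\ref{prop:reduction}, and so decide whether a periodic tiling exists. \qed
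\end{proof}

In particular, no single sentence of first-order or even second-order logic defines explicability on finite belief frames, since such a sentence could be evaluated effectively.

\section{The Logic of Unawareness Frames}\label{sec:logic}

For one agent, the logic of unawareness frames is KD45, by Remark~\ref{rem:one}. For two, the fixed depth in Proposition~\ref{prop:reduction} lets us pass from frames to formulas.

\begin{theorem}\label{thm:logic}
For two agents, $\Lambda_U$ is $\Sigma^0_1$-complete, and the logic of the finite unawareness frames is $\Pi^0_1$-complete. For every rich class $\boldsymbol C$, membership in $\Log(\boldsymbol C)$ is undecidable, already for formulas of modal depth $12$.
\end{theorem}
\begin{proof}
Let $\varphi_{\mathcal D}$ be the formula $\delta^{12}_{(o,o)}$ of $\mathsf B_{\mathcal D}$. By Lemma~\ref{lem:char} and Proposition~\ref{prop:reduction}, it is satisfiable in an unawareness frame iff $\mathcal D$ has a tiling. It is satisfiable in a finite one iff $\mathcal D$ has a periodic tiling, and then it is satisfiable in a finite simple frame. So Theorem~\ref{thm:domino}, applied to $\neg\varphi_{\mathcal D}$, gives all three lower bounds. The upper bounds follow from Proposition~\ref{prop:upper} and by enumerating the finite frames. \qed
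\end{proof}

The laws of unawareness can thus be listed. We next show that the list cannot stop at any order of belief. The obstruction is a family of $n$ perspectives that cannot be combined, although any $n-1$ of them can.

\begin{theorem}\label{thm:depth}
For two agents and every rich class $\boldsymbol C$, the normal modal logic $\Log(\boldsymbol C)$ has no axiomatization by formulas of bounded modal depth. In particular, it is not finitely axiomatizable.
\end{theorem}
\begin{proof}
Fix $n\ge3$ and let $[n]=\{1,\dots,n\}$. We give a belief frame $\mathsf B_n$ that validates all members of $\Log(\boldsymbol C)$ of depth at most $n-2$, but not all of $\Lambda_U\subseteq\Log(\boldsymbol C)$. This suffices, since the formulas valid on a frame form a normal modal logic.

Define a scheme $\mathsf G_n$. For $r<n$, its colors of rank $r$ are the multisets of size $r$ over $[n]$, with $o$ the empty one. For $r<n-1$, their children are obtained by adding one element. The colors of rank $n$ are $e_1,\dots,e_n$, where $e_k$ is a child of every multiset of size $n-1$ except the set $[n]\setminus\{k\}$. Each $e_k$ has the single child $\bot$. Let $E_a(c)$ consist of $c$ and its children, and let $E_b(c)=\{c\}$. The states $(c,d)$ with $c\in E_a(d)$ are closed under steps. They form the subframe $\mathsf B_n$ of $\mathsf B(\mathsf G_n)$.

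\emph{$\mathsf B_n$ refutes $\Lambda_U$.} Suppose that $f$ is an $(n-1)$-exact coloring with $f(\emptyset)=o$. Choose $u_k\in U_a$ with $f(u_k)=\{k\}$. For $I\subsetneq[n]$, the set $\{u_k\colon k\in I\}$ has color $I$. This follows by induction, since for $|I|\ge2$ the only common successor of the sets $I\setminus\{k\}$, $k\in I$, is $I$. Then $f(u_1,\dots,u_n)$ is a common successor of all the sets $[n]\setminus\{k\}$, and there is none. By Proposition~\ref{prop:extract} and Lemma~\ref{lem:char}, $\neg\delta^{3n+3}_{(o,o)}$ belongs to $\Lambda_U$. It is refuted at $(o,o)$.

\emph{$\mathsf B_n$ validates the members of depth at most $n-2$.} By Proposition~\ref{prop:build} and Lemma~\ref{lem:char}, it suffices to find, for each color $d$, an $(n-2)$-exact coloring with $U$ finite and $f(\emptyset)=d$. Let $U_b=\emptyset$ and $U_a=[n]\times[N]$, with $N$ large. If $d$ is $e_k$ or $\bot$, give all non-empty sets the color $\bot$.

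Otherwise $d$ is a multiset of some size $r$. If $r+|J|<n$, obtain $f(J)$ by adding to $d$ the first coordinates of the members of $J$. If $r=0$, this is $(n-2)$-exact however the larger sets are colored. So let $d$ contain some $k_0$. If $r+|J|>n$, put $f(J)=\bot$. If $r+|J|=n$, choose $f(J)$ uniformly and independently among the common children of the colors $f(J\setminus\{u\})$, $u\in J$. These colors all contain $k_0$, so $e_{k_0}$ is such a child.

Exactness can now fail only if some $J$ with $r+|J|=n-1$ misses a child $e_k$ of $f(J)$. For $u\notin J$ with first coordinate $k$, the color $e_k$ is available for $J+u$, since removing a member of $J$ from $J+u$ leaves a set whose color contains $k$. So $e_k$ is missed with probability at most $(1-1/n)^{N-n}$. There are $O(N^n)$ such requirements, so for large $N$ some outcome is exact. \qed
\end{proof}

\begin{remark}
Theorems~\ref{thm:main}, \ref{thm:logic} and \ref{thm:depth} extend to any larger finite set of agents. In $\mathsf B(\mathsf G)$, let $P_j(s)=\{s\}$ for each further agent $j$. In simple frames, give her the identity relation and full awareness. The proofs are unchanged.
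\end{remark}

\section{Correlated Equilibrium on Kripke Lattices}\label{sec:games}

So far, the observer was given the agents' beliefs. We now let her see only what they do in a commonly known game. The following is Aumann's setting \cite{Aumann} with a Kripke lattice in place of the state space. It is a Bayesian game with unawareness in the style of \cite{MS}, in which neither actions nor payoffs depend on the state.

\begin{definition}
Let $\Gamma$ be a finite two-player game with rational payoffs. Let $\mathsf K$ be a Kripke lattice frame with $W$ countable, and let $\mu$ be a \textbf{common prior} on $W$ with full support. At $w_X$, player $i$ gives each $v_Y\in\Pi_i(w_X)$ the probability $\mu(v\mid R_i(w))$.

A \textbf{strategy} $\sigma_i$ assigns to each state $x$ an action that depends only on $\Pi_i(x)$. A pair $(\sigma_a,\sigma_b)$ is an \textbf{equilibrium} if, at every state, each player's action maximizes her expected payoff against the other's strategy. An action profile is \textbf{attainable} if, for some such $\mathsf K$ and $\mu$, some equilibrium plays it at a state $w_{At}$.
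\end{definition}

With $At=\emptyset$, these are the profiles that have positive probability in a correlated equilibrium of $\Gamma$.

We reduce from the tiling of rectangles. An instance is a domino system with a tile $d_0$ and sets $F_a,F_b\subseteq D$, where $F_a$ is closed under $V$-successors and $F_b$ under $H$-successors. A \textbf{solution} is a tiling $\tau$ of some rectangle $\{0,\dots,m_a\}\times\{0,\dots,m_b\}$ with $\tau(0,0)=d_0$, $\tau(m_a,0)\in F_a$ and $\tau(0,m_b)\in F_b$. By closure, its last column lies in $F_a$ and its last row in $F_b$. Solvability is $\Sigma^0_1$-complete, by the standard encoding of Turing machine computations as tilings (see \cite{vEB}). There, $d_0$ begins the initial configuration, $F_a$ consists of the tiles of the right margin, and $F_b$ consists of those of a closing row that fits only on a halting configuration.

\begin{theorem}\label{thm:game}
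It is undecidable whether a given action profile of a finite two-player game is attainable. If the frame is required to be finite, the problem is $\Sigma^0_1$-complete.
\end{theorem}
\begin{proof}
Given an instance, let $C=D\times\mathbb Z_2\times\mathbb Z_2$ and $o=(d_0,0,0)$. For a color $c=(d,n_a,n_b)$, with tile $d$ and counters $n_a,n_b$, put
\begin{align*}
E_a(c)&=\{c\}\cup\{(d',n_a+1,n_b)\colon(d,d')\in H\},\\
E_b(c)&=\{c\}\cup\{(d',n_a,n_b+1)\colon(d,d')\in V\}.
\end{align*}
The counters ensure Anti and Root, so this is a scheme. Player $i$ has the following actions and payoffs.
\begin{itemize}
\item A color $c$ pays $0$ against a color in $E_\ib(c)$, and $-1$ against any other action.
\item Passing always pays $0$.
\item For each color $c$ whose tile is not in $F_\ib$, there is a challenge that pays $1$ against $c$, and $-2$ against any other action.
\end{itemize}
Hence a color $c$ is a best reply for $i$ to a belief $\nu$ about the other's action iff
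\begin{description}
\item[G1] $\nu(E_\ib(c))=1$, and
\item[G2] $\nu(c')\le2/3$ for every color $c'$ whose tile is not in $F_\ib$.
\end{description}
We show that a solution makes $(o,o)$ attainable in a finite frame, and that attainability of $(o,o)$ yields a solution.

\emph{From a solution to an equilibrium.} Let $N\ge\max(m_a,m_b,1)$. Take the simple frame in which each player $i$ has $N$ attentive types and a set $U_i$ of $2N$ other types, with the uniform prior. For $J\subseteq U_a\cup U_b$, let $n_i=\min(|J\cap U_i|,m_i)$ and
\[
f(J)=(\tau(n_a,n_b),\ n_a\bmod2,\ n_b\bmod2).
\]
At $(u,v;J)$, let $a$ play $f(J+u)$ and let $b$ play $f(J+v)$. By \eqref{eq:simple}, these are strategies. At $(u,v;\emptyset)$ with $u,v$ attentive, they play $(o,o)$.

Let $J'=J+u$. Player $a$ plays $f(J')$ and expects $f(J'+v')$, with $v'$ uniform on $T_b$. If $|J'\cap U_b|\ge m_b$, she is certain of $f(J')$, whose tile is in $F_b$. Otherwise, $U_b\setminus J'$ has more than $N$ and at most $2N$ members. These types play the color of the next tile upwards, and the other types play $f(J')$. Both colors then have probability at most $2/3$. In either case, G1 and G2 hold. The argument for $b$ is symmetric.

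\emph{From an equilibrium to a solution.} Let $(o,o)$ be played at $\omega$, and let $h=(\sigma_a,\sigma_b)$. By G1 and full support, both players play colors at every state reachable from $\omega$, and \eqref{eq:incl} holds there. By Remark~\ref{rem:incl}, the proof of Proposition~\ref{prop:extract} gives states $z_J$ and a coloring $f$ with $f(\emptyset)=o$ that satisfies \eqref{eq:key} and its symmetric version for all finite $J$. In particular, $f(J+u)\in E_i(f(J))$ for $u\in U_i$.

The states $z_J$ are copies of one world. So the probability that $a$ gives to $y_J$ at $z_J$ does not depend on $J$. By \eqref{eq:key}, there is thus a fixed distribution $\rho$ on the countable set $U_b$ such that, at each $z_J$, player $a$ expects $f(J+v)$ with $v$ drawn from $\rho$. Fix a finite $U'\subseteq U_b$ with $\rho(U')>2/3$. If the tile of $f(J)$ is not in $F_b$, then G2 gives some $v\in U'$ with $f(J+v)\ne f(J)$, and necessarily $v\notin J$.

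Starting from $\emptyset$, we therefore find $v_1,\dots,v_{m_b}\in U'$ whose successive addition changes the color each time and ends with a tile in $F_b$. Symmetrically, we find $u_1,\dots,u_{m_a}\in U_a$ for $F_a$. Let
\[
c(m,n)=f(u_1,\dots,u_m,v_1,\dots,v_n).
\]
Adding a member of $U_i$ never changes the counter $n_\ib$. So $c(m,n)$ has the first counter of $c(m,0)$ and the second counter of $c(0,n)$, which are $m$ and $n$ modulo $2$. Hence $c(m+1,n)$ is a member of $E_a(c(m,n))$ other than $c(m,n)$, and their tiles are related by $H$. The same holds vertically with $V$. The tiles of the colors $c(m,n)$ form a solution.

This proves both lower bounds. For the upper bound, enumerate the finite frames and the strategies on them. Whether some full-support prior makes given strategies an equilibrium is a question about finitely many linear inequalities. \qed
\end{proof}

\section{Concluding Remarks}\label{sec:end}

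For a single agent, unawareness can account for any KD45 beliefs. For two, it restricts belief hierarchies at arbitrarily high orders, and no algorithm decides whether a finite system of beliefs meets the restrictions. Nor does any algorithm compute what unawareness, rationality and a common prior jointly permit in a given game. The finitely many axioms known for events give no sign of this, because events cannot change their truth value down the lattice.

Three limits of our results suggest further work.

Theorem~\ref{thm:main} concerns which states the agents consider possible. We do not know whether it also holds for finite type spaces with exact rational probabilities, when the explaining frame must carry a common prior. The colorings of Lemma~\ref{lem:fromtiling} control which colors occur, but not how often.

The games of Theorem~\ref{thm:game} are not generic, as their best replies rely on ties. The problem remains open for generic payoffs.

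Finally, simple frames use unboundedly many incomparable awareness levels. Many applications assume that the levels form a chain. It would be valuable to know whether explanation is decidable under that assumption, and which laws it adds to $\Lambda_U$.

\end{document}
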